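\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osum}{\sum\nolimits^{\circ}}

\title{On the Price of Martingale Dependence in Bernstein's Inequality for Self-Adjoint Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the largest expected norm of a matrix martingale whose increments are bounded by $U$ and whose predictable quadratic variation is dominated, in the semidefinite order, by a given matrix $V$. The answer holds for all $V$ and $U$, and it comes from a Freedman-type inequality in which the effective rank is replaced by two explicit functions of the eigenvalues of $V$. It shows that dependence has a price: a martingale can exceed every Rademacher series with the same variance bound by a factor of order $\sqrt{\log\log\log d}$, and for martingales driven by random signs this order is exact. In infinite dimension, the trace class assumption of earlier inequalities can be relaxed to membership in some Schatten class, and no further.

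\medskip\noindent\emph{Keywords:} Freedman's inequality, matrix martingale, effective rank, logarithmic mean.
\end{abstract}

\section{Introduction}

Matrix concentration inequalities for independent sums usually extend to martingales at no cost. Let $S_n=X_1+\dots+X_n$ be a martingale with values in the $d\times d$ self-adjoint matrices and $\|X_k\|\le U$. Suppose that
\begin{equation}\label{eq:dom}
W_n:=\sum_{k=1}^n\E_{k-1}X_k^2\preceq V
\end{equation}
for a non-random matrix $V$ with eigenvalues $\sigma^2=\lambda_1\ge\dots\ge\lambda_d$. For independent summands one takes $V=\E S_n^2$. For another example, let $X_k=f(\zeta_k)-\E_{k-1}f(\zeta_k)$, where the conditional laws of the $\zeta_k$ have densities at most $\kappa$ with respect to a measure $\pi$; then $V=n\kappa\int f^2d\pi$ will do.

R.~I.~Oliveira \cite{Oli} and J.~Tropp \cite{Tro11} bounded $\|S_n\|$ in terms of $\sigma$, $U$ and $d$. Refining work of D.~Hsu, S.~Kakade and T.~Zhang \cite{HKZ}, S.~Minsker \cite{Min} replaced $d$ by the effective rank $r(V)=\tr V/\|V\|$. His theorems for independent sums and for martingales lead to the same estimate: for $u\ge1$, with probability at least $1-e^{-u}$,
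\begin{equation}\label{eq:old}
\|S_n\|\le C\Big(\sigma\sqrt{u+\log r(V)}+U\big(u+\log r(V)\big)\Big).
\end{equation}
Later work improved the constants \cite{Tro15,MR} and treated unbounded increments and moments \cite{KS,PXZ}, with the same type of dependence on $V$. Sharper results for independent sums, such as \cite{BBH,Tro26}, require more information about the covariance than $V$ provides.

We ask whether the agreement between the two theorems of \cite{Min} is genuine or is an effect of summarizing $V$ by its effective rank. \emph{Given the matrix $V$ itself, how large can a martingale satisfying \eqref{eq:dom} be, and can it be larger than the corresponding independent sums?} The answer involves the quantities
\begin{equation}\label{eq:def}
\Gamma(V)^2=\max_{J}\sum_{j\le J}\frac{\lambda_j}{j\,\big(1+\log(\lambda_j/\lambda_J)\big)},\qquad
\Upsilon(V,U)=\max_j\frac{U\log j}{\log\big(e+U^2\lambda_j^{-1}\log j\big)} .
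\end{equation}
We prove that, with probability at least $1-e^{-u}$,
\[
\max_{k\le n}\|S_k\|\le C\big(\Gamma(V)+\Upsilon(V,U)+\sigma\sqrt u+Uu\big).
\]
This implies \eqref{eq:old}, and it can stay bounded while $r(V)\to\infty$. The resulting bound for $\E\|S_n\|$ is attained, up to an absolute constant, for \emph{every} $V$ and every $U\le\sqrt{\tr V}$.

The term $\Upsilon$ is already needed for independent diagonal matrices. The term $\Gamma$ has a different origin. For Rademacher series, and for diagonal martingales driven by signs, the correct quantity is
\[
\Delta(V)=\max_j\sqrt{\lambda_j\log(ej)},
\]
and the largest value of $\Gamma(V)/\Delta(V)$ is of order $\sqrt{\log\log\log d}$. Thus the gap appears only when dependence and noncommutativity are both present.

The upper bound keeps the logarithmic mean that occurs in the Hessian of the trace exponential, where the usual argument replaces it by the arithmetic mean. The lower bound uses bosonic annihilation operators, chosen adaptively so that all scales of $V$ act on a single random vector.

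Section \ref{sec:prelim} collects notation and background. The upper and lower bounds are proved in Section \ref{sec:main}, and Section \ref{sec:example} applies them to variances in a Schatten class. Two lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notation}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Euclidean norm and $\preceq$ for the semidefinite order. The letters $C,C_1,c$ denote positive absolute constants, and $a\asymp b$ means $ca\le b\le Ca$. Until Section \ref{sec:inf}, $V$ is a positive definite $d\times d$ matrix with eigenvalues $\sigma^2=\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $e_1,\dots,e_d$. The projection onto the span of $e_1,\dots,e_N$ is $P_{[N]}$.

Martingales start at $0$ and have self-adjoint square integrable increments $X_k$. Conditional expectation with respect to the $k$-th $\sigma$-algebra of the filtration is $\E_k$. For an adapted sequence $(Y_k)$, put
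\[
\osum Y_k:=\sum_{k=1}^n\big(Y_k+\E_{k-1}Y_k\big),\qquad\text{and let}\qquad Q_n:=\osum X_k^2 .
\]
A \emph{sign martingale} has increments $X_k=\varepsilon_kA_k$, where the $\varepsilon_k$ are independent symmetric signs and $A_k$ depends on $\varepsilon_1,\dots,\varepsilon_{k-1}$. In this case $Q_n=2W_n$. If the $A_k$ are non-random, we speak of a \emph{Rademacher series}.

For $x>0$, let $\psi_x(y)=y/(1+\log(y/x))$ if $y\ge x$, and $\psi_x(y)=0$ if $0\le y<x$. This function is nondecreasing and $\psi_x(y)\le y$. Set
\[
\Gamma_N(V)^2=\sup_{x>0}\sum_{j\le N}\frac{\psi_x(\lambda_j)}j .
\]
The supremum is attained at an eigenvalue, so $\Gamma_d(V)=\Gamma(V)$. For every $J$,
\begin{equation}\label{eq:easy}
\lambda_J\sum_{j\le J}\frac1j\le\Gamma(V)^2\le\sum_j\frac{\lambda_j}j ;
\end{equation}
in particular $\sigma\le\Gamma(V)$. Also $\Gamma_N(aV)^2=a\Gamma_N(V)^2$. Since $\psi_x(y+b)\le\psi_x(2y)+2b$,
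\begin{equation}\label{eq:shift}
\Gamma_N(V+bI)^2\le2\Gamma(V)^2+2b\log(eN),\qquad b\ge0 .
\end{equation}

\subsection{Tools from linear algebra}

For $\rho\succ0$, let $F(\rho)=\tr(\rho\log\rho-\rho)$.

\begin{fact}[Gibbs variational principle]\label{f:gibbs}
For self-adjoint $H$, $\tr e^H=\max_{\rho\succ0}\big(\tr\rho H-F(\rho)\big)$, and the maximum is attained at $\rho=e^H$. In particular, $H\mapsto\tr e^H$ is convex and monotone.
\end{fact}

Let $\ell(x,y)=\int_0^1x^sy^{1-s}ds$ be the logarithmic mean. It satisfies
\begin{equation}\label{eq:logmean}
\ell(x,e^{-s}x)=x\,\frac{1-e^{-s}}s\le\frac{2x}{s+2},\qquad s\ge0 .
\end{equation}
Writing a matrix $B$ in an eigenbasis of $\rho\succ0$, whose eigenvalues are $\rho_i$, define
\begin{align*}
\|B\|_\rho^2&=\int_0^1\tr\big(\rho^sB\rho^{1-s}B^*\big)ds=\sum_{i,j}|B_{ij}|^2\,\ell(\rho_i,\rho_j),\\
\|B\|_{\rho,*}^2&=\int_0^\infty\tr\big((\rho+sI)^{-1}B(\rho+sI)^{-1}B^*\big)ds=\sum_{i,j}|B_{ij}|^2/\ell(\rho_i,\rho_j).
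\end{align*}
On self-adjoint matrices, the second form is the Hessian of $F$ at $\rho$.

\begin{fact}[Lieb {\cite[Theorems 1 and 3]{Lieb}}]\label{f:lieb}
As functions of $\rho\succ0$, $\|B\|_\rho^2$ is concave and $\|B\|^2_{\rho,*}$ is convex.
\end{fact}

\begin{fact}\label{f:two}
If $A,\delta$ are self-adjoint and $\rho\pm\delta\succ0$, then
\[
\tr A\delta\le\tfrac12\|A\|_\rho^2+\Big[\tfrac12F(\rho+\delta)+\tfrac12F(\rho-\delta)-F(\rho)\Big].
\]
\end{fact}
\begin{proof}
By Taylor's formula, the bracket equals $\frac12\int_0^1(1-s)\big(\|\delta\|^2_{\rho+s\delta,*}+\|\delta\|^2_{\rho-s\delta,*}\big)ds$. By Fact \ref{f:lieb} this is at least $\frac12\|\delta\|_{\rho,*}^2$. Finally, $\tr A\delta\le\|A\|_\rho\|\delta\|_{\rho,*}$.
\end{proof}

\begin{fact}\label{f:chernoff}
Let $0\preceq J_k\preceq I$ be adapted matrices of size at most $e^s$, and let $\theta>0$. With probability at least $1-e^{-s}$,
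\[
\theta\sum_kJ_k\preceq(e^\theta-1)\sum_k\E_{k-1}J_k+2sI .
\]
\end{fact}
\begin{proof}
We have $\log\E_{k-1}e^{\theta J_k}\preceq(e^\theta-1)\E_{k-1}J_k$. As in \cite{Tro11}, concavity of $A\mapsto\tr\exp(H+\log A)$ \cite[Theorem 6]{Lieb} then gives $\E\tr\exp\big(\theta\sum J_k-(e^\theta-1)\sum\E_{k-1}J_k\big)\le e^s$. Apply Markov's inequality.
\end{proof}

Let $\mathbb F(m,\nu)$ be the Hilbert space with orthonormal basis $(f_\alpha)$ indexed by $\alpha\in\mathbb Z_+^\nu$ with $\sum_s\alpha_s=m$. Its dimension is $\binom{\nu+m-1}m$. The annihilation operators $a_s:\mathbb F(m,\nu)\to\mathbb F(m-1,\nu)$, $1\le s\le\nu$, are given by $a_sf_\alpha=\sqrt{\alpha_s}\,f_{\alpha-1_s}$. For a unit vector $z\in\mathbb R^\nu$, put $w_m(z)=\sum_\alpha\sqrt{m!/\alpha!}\,z^\alpha f_\alpha$. The following identities are immediate from these formulas.

\begin{fact}\label{f:bose}
$\sum_sa_s^*a_s=mI$, $\ \sum_sa_sa_s^*=(\nu+m-1)I$, $\ \|w_m(z)\|_2=1$, and $a_sw_m(z)=\sqrt m\,z_s\,w_{m-1}(z)$.
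\end{fact}

We also use the Hermitian dilation $\mathcal H(B)=\left(\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\right)$. It has trace $0$ and largest eigenvalue $\|B\|$.

\section{Main results}\label{sec:main}

The first inequality needs no bound on the increments. It is stated for the first $N$ rows of $S_k$ because this form is needed in Section \ref{sec:bounded}. The choice $N=d$ gives a bound for $\|S_k\|$.

\begin{theorem}\label{th:main}
For every martingale, every $N\le d$ and every $u\ge1$,
\[
\Prob\Big(\max_{k\le n}\|P_{[N]}S_k\|>C\big(\Gamma_N(V)+\sigma\sqrt u\big),\ Q_n\preceq V\Big)\le e^{-u}.
\]
\end{theorem}

\begin{remark}
The martingale inequality of \cite{Min} uses only $\|W_n\|$ and $\E W_n$. Under the weaker hypotheses $\|W_n\|\le\sigma^2$ and $\E W_n\preceq V$, the term $\sigma\sqrt{\log r(V)}$ cannot be improved for any $V$. Indeed, $(\lambda_j/\sigma^2)_j$ dominates the mean of the indicator of some random set of $\lfloor r(V)\rfloor$ coordinates, and one can run independent random walks of variance $\sigma^2$ on these coordinates.
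\end{remark}

The proof rests on a lopsided version of the usual trace exponential estimate. Multiplying a matrix on the right by a weight $L^{1/2}$ leaves the cost of its row variance unchanged, provided we pay $e^L$ on its column variance.

\begin{lemma}\label{l:exp}
Let $L\succeq I$ be a fixed $d\times d$ matrix, and let $E_m$ be its spectral projection for $(m,\infty)$. For a $d\times d$ matrix $B$, define the block diagonal matrix
\[
Z(B)=4BB^*\oplus L^{1/2}\Big(B^*B+4\sum_{m\ge1}\frac{e^m}{m(m+1)}E_mB^*BE_m\Big)L^{1/2}.
\]
If $B$ is random, centered and square integrable, then for every self-adjoint $H$,
\[
\E\tr\exp\Big(H+\mathcal H(BL^{1/2})-4Z(B)-4\E Z(B)\Big)\le\tr e^H .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:exp}.
\end{proof}

The weight produced by the second block of $Z$ satisfies
\begin{equation}\label{eq:omega}
\omega(s):=s+4s\sum_{1\le m<s}\frac{e^m}{m(m+1)}\le9e^s,\qquad s\ge1 .
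\end{equation}
Indeed, $s\le m(1+s-m)$ for $1\le m<s$, so that $s\sum_{m<s}\frac{e^m}{m(m+1)}\le\frac{e^s}2\sum_{i\ge0}(1+i)e^{-i}\le2e^s$.

\begin{lemma}\label{l:rows}
Let $p\ge1$ and $\mu>0$. Let $P\preceq P'$ be projections commuting with $V$, such that $\operatorname{rank}P\le e^p$ and $VP'\preceq\mu I$. Let $L$ equal $\min\big(p,\,1+\log(\mu V^{-1})\big)$ on the range of $P'$, and $I$ on its complement. Then
\[
\Prob\Big(\max_{k\le n}\|PS_kP'L^{1/2}\|>124\sqrt{p\mu},\ Q_n\preceq V\Big)\le e^{-2p}.
\]
\end{lemma}

\begin{proof}
Replacing $X_k$ by $X_k\mathbf 1\{W_k\preceq V\}$ changes nothing on the event $\{W_n\preceq V\}$, so we may assume that $W_n\preceq V$ always. Put $\theta=\sqrt{p/\mu}$, $B_k=\theta PX_kP'$ and
\[
K_k=4\sum_{i\le k}\big(Z(B_i)+\E_{i-1}Z(B_i)\big),\qquad H_k=\theta\,\mathcal H(PS_kP'L^{1/2})-K_k .
\]
By Lemma \ref{l:exp}, $\tr e^{H_k}$ is a supermartingale starting at $2d$.

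We have $B_kB_k^*\preceq\theta^2PX_k^2P$ and $B_k^*B_k\preceq\theta^2P'X_k^2P'$. The matrices $V,P',L$ commute, and $Ve^LP'\preceq e\mu I$. Hence, by \eqref{eq:omega}, on the event $\{Q_n\preceq V\}$,
\begin{equation}\label{eq:K}
0\preceq K_k\preceq4\theta^2\big(4VP\oplus V\omega(L)P'\big)\preceq114\,pI .
\end{equation}
Since $L\preceq pI$, we also have $\tr Z(B)\le(4+9e^p)\tr BB^*\le11e^p\tr BB^*$. Therefore
\[
\E\tr K_n\le88e^p\theta^2\tr(VP)\le88pe^{2p}.
\]

To remove the dimension we use the device of \cite{Min}, the nonnegative function $\phi(x)=e^x-x-1$. Let $\tau$ be the first $k$ with $\lambda_{\max}(H_k)>10p$, and $\tau=n$ if there is none. Then
\[
\E\tr\phi(H_\tau)=\E\tr e^{H_\tau}-2d+\E\tr K_\tau\le88pe^{2p}.
\]
So such a $k$ exists with probability at most $88pe^{2p}/\phi(10p)\le e^{-2p}$. If none exists and $Q_n\preceq V$, then \eqref{eq:K} gives $\theta\|PS_kP'L^{1/2}\|\le124p$ for all $k$.
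\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We cut the rows into blocks of doubly exponential size, as is done for matrices with independent entries in \cite{LHY}. Let $p_l=2^lu$, $N_{-1}=0$ and $N_l=\min(N,\lfloor e^{p_l}\rfloor)$, where $l$ runs from $0$ to the first index with $N_l=N$. Put
\[
P_l=P_{[N_l]}-P_{[N_{l-1}]},\qquad P_l'=I-P_{[N_{l-1}]},\qquad\mu_l=\lambda_{N_{l-1}+1}.
\]
Apply Lemma \ref{l:rows} to each $(p_l,\mu_l,P_l,P_l')$, and call the corresponding weight $L_l$. The exceptional events have total probability at most $\sum_le^{-2p_l}\le e^{-u}$. Suppose that none of them occurs and that $Q_n\preceq V$.

Fix $k$ and let $T=\sum_lP_lS_kP_l'$. Since $P_{[N]}S_k=T+P_{[N]}T^*-\sum_lP_lTP_l$, we have $\|P_{[N]}S_k\|\le3\|T\|$. The summands of $T$ have orthogonal ranges, so
\[
T^*T=\sum_l(P_lS_kP_l')^*(P_lS_kP_l')\preceq124^2\sum_lp_l\mu_lL_l^{-1}P_l' .
\]
The last sum is diagonal in the basis $(e_j)$. Its entry at $e_J$ is at most
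\begin{equation}\label{eq:entry}
\sum_l\mu_l+\sum_lp_l\psi_x(\mu_l),\qquad x=\lambda_J .
\end{equation}
The terms with $l=0$ contribute at most $2u\sigma^2$. For $l\ge1$, we have $\lambda_j\ge\mu_l$ whenever $N_{l-2}<j\le N_{l-1}$, and
\[
\sum_{N_{l-2}<j\le N_{l-1}}\frac1j\ge\log\frac{N_{l-1}+1}{N_{l-2}+1}\ge\frac{p_l}8 .
\]
Hence $\sum_{l\ge1}p_l\psi_x(\mu_l)\le8\Gamma_N(V)^2$ for every $x>0$. Taking $x=\mu_l$ gives $p_l\mu_l\le8\Gamma_N(V)^2$, so that $\sum_{l\ge1}\mu_l\le8\Gamma_N(V)^2$. Thus \eqref{eq:entry} is at most $16\Gamma_N(V)^2+2u\sigma^2$, which proves the theorem.
\end{proof}

\subsection{Martingales with bounded increments}\label{sec:bounded}

We now pass from $Q_n$ to the predictable variation $W_n$. Rare large increments can occur in very many directions, so $Q_n$ need not have a useful non-random majorant. The proof separates these increments from the rest.

\begin{theorem}\label{th:freedman}
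Suppose that $\|X_k\|\le U$ almost surely for all $k$. Then for every $u\ge1$,
\[
\Prob\Big(\max_{k\le n}\|S_k\|>C\big(\Gamma(V)+\Upsilon(V,U)+\sigma\sqrt u+Uu\big),\ W_n\preceq V\Big)\le e^{-u}.
\]
\end{theorem}

\begin{remark}
We have not optimized $C$, and for nearly isotropic $V$ the explicit bounds of \cite{MR} are numerically better. For rectangular increments whose two predictable variations are dominated by $V_1$ and $V_2$, apply the theorem to $\mathcal H(X_k)$ with $V=V_1\oplus V_2$.
\end{remark}

\begin{proof}
As before, we may assume that $W_n\preceq V$ always. Let $p=u+\Upsilon(V,U)/U$. Let $P_0$ be the projection onto the $e_j$ with $\log j\le2p$. For $l\ge1$, let $P_l$ be the projection onto those with $2^lp<\log j\le2^{l+1}p$. Put $P=I-P_0$.

If $y=p^{-1}\log j\ge2$, the definition of $\Upsilon$ gives $e+U^2py/\lambda_j\ge e^y$, and hence $\lambda_j\le2U^2pye^{-y}$. Therefore
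\begin{equation}\label{eq:decay}
VP_l\preceq2^{l+1}e^{-2^l}U^2p\,P_l,\qquad l\ge1 .
\end{equation}

\emph{Step 1: truncation.} Let $T_{k,l}=8^lU^{-2}P_lX_k^2P_l$ and $J_{k,l}=\min(T_{k,l},1)$. Then $\sum_k\E_{k-1}J_{k,l}\preceq8^lU^{-2}VP_l$. Apply Fact \ref{f:chernoff} on the range of $P_l$, with $s=2^{l+1}p$ and $\theta=2^{l-1}$. We obtain an event $\mathcal E$ of probability at least $1-e^{-u}$ on which, for all $l\ge0$,
\[
\osum J_{k,l}\preceq\Big(1+\frac{e^{2^{l-1}}-1}{2^{l-1}}\Big)8^lU^{-2}VP_l+8pP_l .
\]
By \eqref{eq:decay}, it follows that on $\mathcal E$
\begin{equation}\label{eq:J}
\osum J_{k,0}\preceq3U^{-2}VP_0+8pP_0,\qquad\osum J_{k,l}\preceq CpP_l\quad(l\ge1).
\end{equation}

Let $\Pi_k$ be the sum over $l$ of the spectral projections of $T_{k,l}$ for $(1,\infty)$. Since $T_{k,0}\preceq I$, we have $\Pi_k\preceq\sum_{l\ge1}J_{k,l}\preceq P$. Put $M_k=(I-\Pi_k)X_k^2(I-\Pi_k)$. The projection $\Pi_k$ commutes with $P_l$ and $T_{k,l}$, so $P_lM_kP_l\preceq8^{-l}U^2J_{k,l}$. Moreover, by the Cauchy--Schwarz inequality, every $M\succeq0$ satisfies $M\preceq\sum_{l\ge0}2^{l+1}P_lMP_l$. Together with \eqref{eq:J}, this shows that on $\mathcal E$
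\begin{equation}\label{eq:M}
\osum\Pi_k\preceq C_1pI,\qquad\osum M_k\preceq6VP_0+R,\qquad R:=C_1U^2p\sum_{l\ge0}4^{-l}P_l .
\end{equation}

\emph{Step 2: the first rows.} Since $X_k^2\preceq2M_k+2U^2\Pi_k$, on $\mathcal E$ we have $Q_n\preceq12V+4C_1U^2pI$. Apply Theorem \ref{th:main} with this majorant and $N=\operatorname{rank}P_0\le e^{2p}$. By \eqref{eq:shift} and $u\le p$,
\[
\max_k\|P_0S_k\|\le C\big(\Gamma(V)+\sigma\sqrt u+Up\big)
\]
on $\mathcal E$, outside an event of probability at most $e^{-u}$.

\emph{Step 3: the remaining corner.} Let $Y_k=(P-\Pi_k)X_k(P-\Pi_k)$ and $D_k=PX_kP-Y_k$. Then
\[
PX_kP=X_k'+(D_k-\E_{k-1}D_k),\qquad X_k':=Y_k-\E_{k-1}Y_k .
\]
We have $Y_k^2\preceq PM_kP$ and $X_k'^2+\E_{k-1}X_k'^2\preceq2Y_k^2+2\E_{k-1}Y_k^2$. So \eqref{eq:M} gives $\osum X_k'^2\preceq2R$ on $\mathcal E$. By \eqref{eq:easy},
\[
\Gamma(R)^2\le C_1U^2p\sum_{l\ge0}4^{-l}(1+2^{l+1}p)\le CU^2p^2 ,
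\]
and also $u\|R\|\le C_1U^2p^2$. Theorem \ref{th:main} now gives $\max_k\|\sum_{i\le k}X_i'\|\le CUp$ on $\mathcal E$, outside an event of probability at most $e^{-u}$.

For a unit vector $v$ in the range of $P$,
\[
|\langle D_kv,v\rangle|\le2\|X_k(I-\Pi_k)v\|_2\|\Pi_kv\|_2+U\|\Pi_kv\|_2^2\le U^{-1}\langle M_kv,v\rangle+2U\langle\Pi_kv,v\rangle .
\]
By \eqref{eq:M}, all partial sums of $D_k-\E_{k-1}D_k$ therefore have norm at most $3C_1Up$ on $\mathcal E$.

Since $\|S_k\|\le2\|P_0S_k\|+\|PS_kP\|$, the claim holds with $3e^{-u}$ in place of $e^{-u}$. It remains to replace $u$ by $3u$.
\end{proof}

\subsection{Matching lower bounds}

Let $\mathcal M(V,U)$ be the supremum of $\E\|S_n\|$ over all $n$ and all martingales with $W_n\preceq V$ and $\|X_k\|\le U$ almost surely. Let $\mathcal M_\pm(V)$ be the supremum over sign martingales with $W_n\preceq V$.

\begin{theorem}\label{th:lower}
For every $V$, the following hold.
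\begin{enumerate}
\item[(a)] $\mathcal M_\pm(V)\asymp\Gamma(V)$. Moreover, some sign martingale satisfies $W_n\preceq V$ and $\|S_n\|\ge\Gamma(V)/10$ for all values of the signs.
\item[(b)] If $0<U\le\sqrt{\tr V}$, then $\mathcal M(V,U)\asymp\Gamma(V)+\Upsilon(V,U)+U$. If $U\ge\sqrt{\tr V}$, then $\mathcal M(V,U)=\sqrt{\tr V}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Creation and annihilation operators are a familiar source of extremal examples for Khintchine inequalities; see \cite{HM} for the fermionic ones. Here each scale of $V$ uses the bosonic ones to select one tensor factor of a vector, and the next scale works only on the subspace selected so far.
\end{remark}

\begin{proof}
The upper bounds follow by integrating the tails in Theorems \ref{th:main} and \ref{th:freedman}, and from $\E\|S_n\|^2\le\E\tr S_n^2\le\tr V$.

\emph{The term $\Gamma$.} Fix an odd integer $q$. Below, each $\xi$, with or without indices, is a sum of $q$ fresh signs divided by $\sqrt q$. Thus $\xi\ne0$, $\E\xi^2=1$ and $\E\xi^4\le3$. Adding $\xi A$ to the martingale takes $q$ steps of norm $\|A\|/\sqrt q$ and adds $A^2$ to $W_n$.

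Choose $x$ with $\Gamma(V)^2=\sum_j\psi_x(\lambda_j)/j$. For $i\ge0$, let
\[
n_i=\#\{j:\lambda_j\ge4^ix\},\qquad b_i=\log\max(n_i,1),\qquad m_i=\Big\lfloor\frac{b_i-b_{i+1}}{6(i+1)}\Big\rfloor,
\]
and put $g=\frac12\sum_i4^ixm_i$. For $n_{i+1}<j\le n_i$ we have $\psi_x(\lambda_j)\le4^{i+1}x/(i+1)$. The sum of $1/j$ over this range is at most $1+b_i-b_{i+1}\le(i+1)(6m_i+7)$. Only those $i$ with $4^ix\le\sigma^2$ occur, so
\[
\Gamma(V)^2\le48g+38\sigma^2 .
\]
If $\sigma^2\ge\Gamma(V)^2/86$, we take $S_n=\sigma\xi e_1e_1^*$. Otherwise $g\ge\Gamma(V)^2/86$, and we use the following construction, in which $i$ and $i'$ range over the indices with $m_i\ge1$.

Let $\nu_i=8^im_i$ and
\[
\mathbb G=\bigotimes_i\mathbb F(m_i,\nu_i),\qquad\mathbb K_i=\mathbb F(m_i-1,\nu_i)\otimes\bigotimes_{i'>i}\mathbb F(m_{i'},\nu_{i'}).
\]
Since $\dim\mathbb F(m_i-1,\nu_i)\le\dim\mathbb F(m_i,\nu_i)\le(2e8^i)^{m_i}\le e^{3(i+1)m_i}$, we have
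\[
\dim\mathbb K_i\le\exp\Big(3\sum_{i'\ge i}(i'+1)m_{i'}\Big)\le\sqrt{n_i}.
\]
The middle expression drops by a factor of at least $e^3$ from one index to the next, so $\sum_{i'\ge i}\dim\mathbb K_{i'}\le2\sqrt{n_i}$. Similarly, $\dim\mathbb G\le\sqrt{n_i}$ for the smallest index $i$. Moreover, $m_i\ge1$ forces $n_i\ge e^6$, and hence $3\sqrt{n_i}\le n_i$.

Assign consecutive vectors among $e_1,e_2,\dots$ first to the spaces $\mathbb K_i$, in decreasing order of $i$, and then to $\mathbb G$. These spaces become mutually orthogonal $V$-invariant subspaces of $\mathbb C^d$, and the dimension counts show that
\begin{equation}\label{eq:budget}
V\succeq4^ixI\ \text{ on }\mathbb K_i,\qquad V\succeq xI\ \text{ on }\mathbb G .
\end{equation}

The martingale is built in stages, in increasing order of $i$. At stage $i$, the earlier stages have determined unit vectors $v_{i'}\in\mathbb F(m_{i'},\nu_{i'})$ for $i'<i$. Let $c_i^2=2^{-i-1}x/m_i$, and for $1\le s\le\nu_i$ define
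\[
B_{i,s}=c_i\Big(\bigotimes_{i'<i}v_{i'}^*\Big)\otimes a_s\otimes I:\ \mathbb G\to\mathbb K_i ,
\]
extended by zero on $\mathbb G^\perp$. Add $\sum_s\xi_{i,s}(B_{i,s}+B_{i,s}^*)$ to the martingale. Then set $v_i=w_{m_i}(\xi_i/\|\xi_i\|_2)$, where $\xi_i=(\xi_{i,s})_s$.

We have $(B_{i,s}+B_{i,s}^*)^2=B_{i,s}B_{i,s}^*+B_{i,s}^*B_{i,s}$, so $W_n$ is block diagonal. By Fact \ref{f:bose}, its norm on $\mathbb G$ is at most $\sum_ic_i^2m_i\le x$, and its norm on $\mathbb K_i$ is $c_i^2(\nu_i+m_i-1)\le4^ix$. Thus $W_n\preceq V$ by \eqref{eq:budget}. For the unit vector $v=\bigotimes_iv_i\in\mathbb G$, Fact \ref{f:bose} and the orthogonality of the $\mathbb K_i$ give
\[
\|S_nv\|_2^2=\sum_ic_i^2m_i\|\xi_i\|_2^2,\qquad\text{with}\qquad\sum_ic_i^2m_i\nu_i=g .
\]

In both cases, $\|S_n\|^2\ge Y$, where $Y$ is a nonnegative combination of the variables $\xi^2$ with non-random coefficients, and $\E Y\ge\Gamma(V)^2/86$. For $q=1$ the variable $Y$ is constant, which proves (a). For large $q$ all increments have norm at most $U$. Since $\E Y^2\le3(\E Y)^2$, H\"older's inequality gives $\E\sqrt Y\ge\sqrt{\E Y/3}$. Hence $\mathcal M(V,U)\ge\Gamma(V)/17$ for every $U>0$.

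\emph{The term $U$.} If $U^2\le\tr V$, take the single increment $\varepsilon Ue_je_j^*$, where $j$ is chosen with probability $\lambda_j/\tr V$. This gives $\mathcal M(V,U)\ge U$, and it also proves the last assertion of (b).

\emph{The term $\Upsilon$.} Let $\Upsilon(V,U)=Us$ be attained at $j\ge2$, and put $m=\lambda_j/(2U^2)$. If $m\ge\frac18\log j$, then $Us\le U\log j\le2\sqrt{\lambda_j\log j}\le2\Gamma(V)$. If $s<2$, then $Us\le2U$. Both cases are already covered.

Otherwise, let the $X_k$ be independent diagonal matrices whose first $j$ entries are independent and equal $\pm U$ with probability $m/n$ each, and are $0$ otherwise. The remaining entries vanish, so $W_n\preceq V$. As $n\to\infty$, each of the first $j$ entries of $S_n/U$ converges in law to a difference of two independent Poisson variables of mean $m$. This difference equals $h=\lfloor s/2\rfloor$ with probability at least $e^{-2m}(m/h)^h\ge j^{-3/4}$, because
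\[
h\log\frac hm\le\frac s2\log\Big(e+\frac{\log j}{2m}\Big)=\frac{\log j}2 .
\]
By independence of the $j$ entries, $\mathcal M(V,U)\ge(1-e^{-1})Uh\ge Us/8$.
\end{proof}

\subsection{Comparison with independent summands}

Let $\mathcal R(V)$ be the supremum of $\E\|S_n\|$ over Rademacher series with $\sum A_k^2\preceq V$. Diagonal Gaussian matrices are limits of such series, which gives $\mathcal R(V)\ge c\Delta(V)$. To compare the two models we need the converse.

\begin{lemma}\label{l:indep}
$\mathcal R(V)\le10\,\Delta(V)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:indep}.
\end{proof}

Sign martingales that are diagonal in the basis $(e_j)$ and satisfy \eqref{eq:dom} also obey $\E\|S_n\|\le C\Delta(V)$, by the scalar sub-Gaussian inequality and a union bound. General sign martingales do not.

\begin{corollary}\label{c:price}
For every $V$,
\[
\mathcal M_\pm(V)\le C\sqrt{\log\log\log\big(100+r(V)\big)}\ \mathcal R(V).
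\]
If $\lambda_j=1/\log(ej)$ for $j\le d$, then $\mathcal R(V)\le10$, whereas $\mathcal M_\pm(V)\ge\frac1{10}\sqrt{\log(1+\log\log(ed))}$.
\end{corollary}

\begin{proof}
Fix $x>0$. Put $y_i=2^ix$, $n(y)=\#\{j:\lambda_j\ge y\}$ and $b=\log(e\,r(V))$. For $y_i\le\sigma^2$, the eigenvalues in $[y_i,2y_i)$ contribute at most $3y_i\log(e\,n(y_i))/(i+1)$ to $\sum_j\psi_x(\lambda_j)/j$. Since $n(y)\le r(V)\sigma^2/y$, the indices with $y_i\le\sigma^2/b$ contribute at most $3\sum y_i\big(b+\log(\sigma^2/y_i)\big)\le C\sigma^2$ in total. There are at most $1+\log_2b$ other indices, and each contributes at most $3\Delta(V)^2/(i+1)$. Hence
\[
\Gamma(V)^2\le C\Delta(V)^2\big(1+\log(1+\log_2b)\big),
\]
which gives the first claim.

In the example, $\Delta(V)=1$. Taking $J=d$ in \eqref{eq:def}, and using that the summands decrease in $j$, we get
\[
\Gamma(V)^2\ge\int_1^d\frac{ds}{s\log(es)\big(1+\log\log(ed)-\log\log(es)\big)}=\log\big(1+\log\log(ed)\big).\qedhere
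\]
\end{proof}

\subsection{Operators on a Hilbert space}\label{sec:inf}

Let $V$ be a compact, positive and injective operator on a separable Hilbert space, and read the maxima in the definitions of $\Gamma$, $\Upsilon$ and $\Delta$ as suprema. Let the $X_k$ be bounded self-adjoint operators whose matrix elements are square integrable martingale differences. Define $W_n$ by $\langle W_nv,v\rangle=\sum_k\E_{k-1}\|X_kv\|^2$, and $Q_n$ similarly.

We have $(P_{[d]}X_kP_{[d]})^2\preceq P_{[d]}X_k^2P_{[d]}$, and $\|P_{[d]}S_kP_{[d]}\|$ increases to $\|S_k\|$ as $d\to\infty$. Therefore the bounds for $\|S_k\|$ in Theorems \ref{th:main} and \ref{th:freedman} remain valid, with no assumption on $\tr V$. The lower bounds apply to each compression of $V$. In particular, $\mathcal M_\pm(V)<\infty$ if and only if $\Gamma(V)<\infty$, while $\mathcal R(V)<\infty$ if and only if $\lambda_j=O(1/\log j)$.

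\begin{corollary}
Let $\lambda_j=1/\log(ej)$ for all $j\ge1$. Every Rademacher series with $\sum_{k=1}^\infty A_k^2\preceq V$ has almost surely bounded partial sums. However, there is a sign martingale with $\sum_{k=1}^\infty A_k^2\preceq V$ that is unbounded for all values of the signs.
\end{corollary}
\begin{proof}
The first claim follows from Lemma \ref{l:indep} and Doob's inequality. For the second, note that $\Gamma(V)=\infty$. By Theorem \ref{th:lower}(a), for each $m\ge1$ there is a finite sign martingale whose variation is dominated by $2^{-m}V$ and whose final norm is always at least $m$. Run these one after another.
\end{proof}

\section{Example: variance in a Schatten class}\label{sec:example}

The infinite-dimensional form of \eqref{eq:old} requires $\tr V<\infty$. Our results show exactly how far this can be relaxed. Write $\|V\|_q=(\sum_j\lambda_j^q)^{1/q}$.

\begin{corollary}
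If $\|X_k\|\le U$ and $W_n\preceq V$ almost surely, then for all $q,u\ge1$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:schatten}
\max_{k\le n}\|S_k\|\le C\Big(\sqrt{q\|V\|_q}+\sigma\sqrt u+U(q+u)\Big).
\end{equation}
Conversely, if $\|V\|_q=\infty$ for all $q<\infty$, then $\mathcal M(V,U)=\infty$ for every $U>0$.
\end{corollary}

\begin{remark}
For $q=\log(e\,r(V))$ we have $\|V\|_q\le e\sigma^2$, so \eqref{eq:schatten} contains \eqref{eq:old}. If $\lambda_j=j^{-1/2}$ for $j\le d$ and $U=u=1$, then \eqref{eq:old} is of order $\log d$, while \eqref{eq:schatten} with $q=3$ is bounded. The noncommutative Burkholder inequality \cite{JX} does not give this directly, since its term $\sum_k\E\tr|X_k|^{2q}$ can be of order $U^{2q-2}\tr V$.
\end{remark}

\begin{proof}
Let $v=\|V\|_q$, so that $\lambda_j\le vj^{-1/q}$. By \eqref{eq:easy}, $\Gamma(V)^2\le(1+q)v$. With $y=q^{-1}\log j$ and $a=U^2q/v$, the $j$-th term of $\Upsilon$ is at most $Uqy/\log(e+aye^y)$. If $y\le1+2\log_+(1/a)$, this is at most $Uq(1+2a^{-1/2})=Uq+2\sqrt{qv}$. Otherwise $aye^y\ge e^{y/2}$, and the term is at most $2Uq$. Now apply Theorem \ref{th:freedman}.

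For the converse, suppose that $\tr V=\infty$ and $\mathcal M(V,U)<\infty$. Theorem \ref{th:lower}(b), applied to large compressions of $V$, shows that $p=\Upsilon(V,U)/U$ is finite. Then $\lambda_j\le U^2\log j/(j^{1/p}-e)$ for large $j$, so $\|V\|_q<\infty$ for all $q>p$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{l:exp}}\label{app:exp}

For all $x,y>0$,
\begin{equation}\label{eq:mix}
\ell(x,y)\le y+\sum_{m\ge1}\frac2{m(m+1)}\min(x,e^my).
\end{equation}
This is clear if $x\le y$. If $x=e^sy$ with $s>0$, the terms with $m\ge s$ add up to $2x/\lceil s\rceil$, and \eqref{eq:logmean} applies.

First let $B$ be non-random. Let $G$ and $G_m$ be the $2d\times2d$ matrices whose upper right blocks are $BL^{1/2}$ and $BL^{1/2}E_m$, the other blocks being zero. In an eigenbasis of any $\rho\succ0$,
\[
\sum_{i,j}|G_{ij}|^2\min(\rho_i,e^m\rho_j)\le2\tr\rho(G-G_m)(G-G_m)^*+2e^m\tr\rho\,G_m^*G_m .
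\]
Also $\sum_{m\ge1}\frac{I-E_m}{m(m+1)}=\lceil L\rceil^{-1}\preceq L^{-1}$, so that
\[
\sum_{m\ge1}\frac{(G-G_m)(G-G_m)^*}{m(m+1)}\preceq BB^*\oplus0 .
\]
With \eqref{eq:mix}, these two bounds give $\|G\|_\rho^2\le\tr\rho Z(B)$. Hence $A:=\mathcal H(BL^{1/2})=G+G^*$ satisfies $\frac12\|A\|_\rho^2\le2\tr\rho Z(B)$ for every $\rho\succ0$.

Now define $\rho$ and $\delta$ by $\rho\pm\delta=\exp(H\pm A-2Z(B))$. By Facts \ref{f:gibbs} and \ref{f:two},
\begin{align*}
\frac12\sum_\pm\tr e^{H\pm A-2Z(B)}&=\tr\rho\big(H-2Z(B)\big)+\tr A\delta-\frac12\sum_\pm F(\rho\pm\delta)\\
&\le\tr\rho H-F(\rho)\le\tr e^H .
\end{align*}

For random $B$ we symmetrize; compensators that combine realized and conditional squares appear in \cite{Del,HRMS}. Let $B'$ be an independent copy of $B$. Then $Z(B-B')\preceq2Z(B)+2Z(B')$. By Jensen's inequality in $B'$ and monotonicity of the trace exponential, the expectation in the lemma is at most
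\[
\E\tr\exp\Big(H+\mathcal H\big((B-B')L^{1/2}\big)-2Z(B-B')\Big).
\]
Since $B-B'$ has a symmetric law and $Z$ is even, the non-random case bounds this by $\tr e^H$.\qed

\section{Proof of Lemma \ref{l:indep}}\label{app:indep}

Let $S=\sum\varepsilon_kA_k$ and $\Delta=\Delta(V)$. We have $\|S\|\le\lambda_{\max}(S)+\lambda_{\max}(-S)+|\langle Se_1,e_1\rangle|$, and the last term has mean at most $\sigma\le\Delta$. By symmetry, it suffices to prove $\E\tr SR\le2\sqrt5\,\Delta$ for every function $R$ of the signs whose values are positive definite matrices of trace one.

Let $\bar R=\E R$ have eigenvalues $r_1\ge\dots\ge r_d$. Let $L=2I-\log\bar R$, with corresponding eigenvalues $L_j\ge2$. Put $\tilde A_k=L^{1/2}A_kL^{1/2}$ and $\rho_k=L^{-1/2}(\E_kR)L^{-1/2}$. Then $\rho_k=\rho_{k-1}+\varepsilon_k\delta_k$ with $\delta_k$ predictable. For $\theta>0$, Fact \ref{f:two} gives
\begin{equation}\label{eq:ind}
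\theta\,\E\tr SR=\theta\sum_k\E\tr\tilde A_k\delta_k\le\frac{\theta^2}2\sum_k\E\|\tilde A_k\|^2_{\rho_{k-1}}+\E F(\rho_n)-F(\rho_0).
\end{equation}
Since $\rho_n\preceq L^{-1}$ and the logarithm is operator monotone,
\[
\E F(\rho_n)-F(\rho_0)\le\tr\rho_0\big(\log L^{-1}-\log\rho_0\big)=-\tr\bar RL^{-1}\log\bar R\le1 .
\]

Because $\tilde A_k$ is non-random, Fact \ref{f:lieb} gives $\E\|\tilde A_k\|^2_{\rho_{k-1}}\le\|\tilde A_k\|_{\rho_0}^2$. This is the step that fails for martingales. For $i\le j$ and $s=L_j-L_i$, inequality \eqref{eq:logmean} shows that
\[
L_iL_j\,\ell(r_i/L_i,r_j/L_j)\le L_j\,\ell(r_i,r_j)\le\frac{2(L_i+s)}{s+2}\,r_i\le r_iL_i .
\]
The numbers $r_jL_j$ are nonincreasing in $j$, and $r\log(1/r)\le2r\log j+1/(ej^2)$ for all $r>0$. By von Neumann's trace inequality,
\[
\frac12\sum_k\|\tilde A_k\|_{\rho_0}^2\le\tr V\bar RL\le\sum_j\lambda_jr_jL_j\le\sum_j\Big(2r_j\lambda_j\log(ej)+\frac{\sigma^2}{ej^2}\Big)\le5\Delta^2 .
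\]
Thus \eqref{eq:ind} gives $\E\tr SR\le5\theta\Delta^2+1/\theta$, and we take $\theta=1/(\sqrt5\,\Delta)$.\qed

\end{document}
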